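# A Complexity Dichotomy for Graph Coloring Games with Concave, Eventually Rational Payoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph coloring game, each vertex of a simple, unweighted graph picks one of $k$ colors and earns $f(d)$ for each neighbor whose color is at distance $d$ from her own. Kliemann, Shirazi Sheykhdarabadi, and Srivastav (2015) showed that for concave $f$ all stable colorings (pure Nash equilibria) are within a constant factor of the optimum. They left open how such colorings can be found.

We settle this for every fixed non-negative concave function $f:\mathbb N_0\to\mathbb Q$ that agrees with a rational function at all large distances. If $f$ is eventually affine, a stable coloring can be found in polynomial time. Otherwise the problem is PLS-complete, even if $k$ is at most the number $n$ of vertices, and there are colorings from which every improvement sequence needs $2^{n^{\Omega(1)}}$ steps to stabilize. An example of the hard case is $f(x)=x/(1+x)$. The hard instances contain no weights, no color lists, and no large numbers.

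We complement this with two algorithms. For payoff with a bounded number of linear pieces, polynomially many arithmetic operations suffice, independently of $k$. This covers the open case of cyclic payoff with odd $k$. For payoff whose slope decays like a power, under a corresponding curvature bound, the number of operations is polynomial in $n$ and $\log k$ once $k$ exceeds a fixed polynomial in the maximum degree. So for $x/(1+x)$, sufficiently many colors make the problem easy again.

## 1 Model, Notation, Basic Notions

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges, maximum degree $\Delta$, and no isolated vertex. We number the colors as $[k]:=\{0,\dots,k-1\}$. In a coloring $c:V\to[k]$, player $v$ has *payoff*
$$\mu_v(c):=\sum_{w\in N(v)}f(|c(v)-c(w)|).$$
An *improvement step* is a color change by one player that strictly raises her payoff. A coloring that admits none is *stable*. The *welfare* $W(c):=\sum_v\mu_v(c)$ rises in an improvement step by twice the gain of the moving player, so stable colorings exist.

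For $f:\mathbb N_0\to\mathbb R_{\ge0}$ and $d\ge1$ we write
$$f'(d):=f(d)-f(d-1),\qquad \kappa(d):=2f(d)-f(d-1)-f(d+1).$$
The function is *concave* if $\kappa\ge0$. It is *eventually rational* if its values are rational and there are coprime integer polynomials $P,Q$ with $f(x)=P(x)/Q(x)$ for all large $x$. It is *eventually affine* if $f(x)=ax+b$ for all large $x$. For fixed $f$, the problem $\mathrm{Stable}(f)$ is to find a stable coloring, given $G$ and given $k$ in binary. Implicit constants may depend on a fixed $f$.

PLS is the class of polynomial local search problems [7]. In *Local Max-Cut*, a graph with positive integer weights is given, and we seek a cut that cannot be improved by moving one vertex. Schäffer and Yannakakis [13] proved that this problem is PLS-complete. They also proved that there are instances, of encoding length $\nu\to\infty$, with a cut from which every local optimum is $2^{\nu^{\Omega(1)}}$ improvement steps away.

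We transfer both facts at once. A *faithful reduction* consists of a polynomial-time map from instances $I$ to instances $I'$, and a polynomial-time map from stable states of $I'$ to stable states of $I$. In addition, for each state $\sigma$ of $I$ there must be a state $\sigma'$ of $I'$ with this property: if a stable state is reachable from $\sigma'$ in $\ell$ improvement steps, then one is reachable from $\sigma$ in at most $\ell$ steps. Faithful reductions compose.

## 2 Previous, Related Work and Our Contribution

### Previous and Related Work

Hoefer [6] and Kun, Powers, and Reyzin [11] studied *basic payoff*, $f(x)=\min\{x,1\}$. Here $O(m)$ improvement steps always suffice. Kliemann, Shirazi Sheykhdarabadi, and Srivastav [8] considered general concave payoff. They bounded the price of anarchy by $3$, and by $2$ for non-decreasing $f$.

They also report an observation of Schink. For *distance payoff* $f(x)=x$, and for *cyclic payoff* $f(x)=\min\{x,k-x\}$ with even $k$, a locally maximal unweighted cut gives a stable coloring. The computation of stable colorings in general is posed as an open problem in [8], with particular mention of a $k$-independent bound for cyclic payoff and odd $k$.

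Hardness is known for related games in which the edges carry numbers. Local Max-Cut is PLS-complete even at maximum degree five [5]. Closest to our setting are the distance preservation games of Aziz et al. [4], in which players choose points of an interval. Finding an equilibrium of their symmetric games is PLS-complete. The proof stores each Max-Cut weight in the binary-encoded ideal distance of an edge.

Small fractions can take the role of large numbers. Wojtczak [14] used prime denominators to prove strong NP-completeness of rational knapsack problems, and this idea also underlies our Lemma 3. Kraiczy and Elkind [10] used tiny differences of harmonic sums to construct superpolynomial improvement sequences for proportional approval voting, under particular pivoting rules.

### Our Direction

If colors are frequencies, then $f$ describes how interference fades with spectral distance. It is the same for all pairs of players and does not change with the network. We therefore fix $f$ and ask for which $f$ equilibria can be found efficiently. We know of no earlier hardness result for $\mathrm{Stable}(f)$, for any $f$.

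### Our Contribution and Techniques

Our main result, Theorem 11, covers all non-negative, concave, eventually rational $f$. The problem $\mathrm{Stable}(f)$ is solvable in polynomial time if $f$ is eventually affine. Otherwise it is PLS-complete, already for $k\le n$, and improvement dynamics can need $2^{n^{\Omega(1)}}$ steps under every schedule. The lower bound on the dynamics is unconditional. The hard case includes $f(x)=1-(1+x)^{-j}$ for every integer $j\ge1$.

The reduction has three ingredients.

- *Prescribed colors.* The model has no precolored vertices. We create them by a discrepancy argument, and use them to confine each player to two colors (Section 5).
- *Precise weights.* Small integer combinations of values of $f$ approximate any weight with exponential precision (Section 4).
- *Registers.* In a simple graph such a combination is spread over many players, who move one at a time. Its partial sums are far larger than the weight it encodes, and could trap the game in meaningless equilibria. We represent each bit by an ordered set of players and show that no such set stops halfway (Section 7).

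The algorithm for piecewise linear payoff is in Section 3. In Section 8 we treat concave $f$ with $f'(d)=\Theta(d^{-\beta})$ and $\kappa(d)=O(d^{-\beta-1})$ for some $\beta>0$. We find an exactly stable coloring with polynomially many operations whenever $k\ge(\Delta+1)^{s}$, where $s$ depends only on $f$.

### Open Problems

- Our hardness proof uses rationality. Is $\mathrm{Stable}(f)$ hard for $\sqrt x$, for $\log(1+x)$, or for $1-2^{-x}$?
- For $f(x)=x/(1+x)$, how large must $k$ be, in terms of $\Delta$, for the problem to become easy?
- Does a wide spectrum help if $f$ grows linearly but is not eventually affine?

## 3 Piecewise Linear Payoff

In this section $f$ may be part of the input and need not be concave.

**1 Theorem.** *Let $0=b_0<\dots<b_r=k-1$ be given integers such that $f$ is affine on each $[b_{j-1},b_j]$. Then a stable coloring can be found with $n^{O(r^2)}$ arithmetic operations and comparisons.*

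*Proof.* Call an edge *tight* if its color distance is one of the $b_j$. Call a component of the spanning subgraph of tight edges *grounded* if it contains color $0$ or $k-1$. A coloring is *rigid* if all components are grounded.

Shift the colors of an ungrounded component by a common amount. Welfare is an affine function of this amount until a new edge becomes tight or an end of the spectrum is reached. In both directions this happens at an integer shift. We go to that point in a direction in which welfare does not decrease. The number of ungrounded components drops, so at most $n$ shifts give a rigid coloring.

The algorithm alternates between making the coloring rigid and performing one improvement step. A best response is found among $0$, $k-1$, and the colors $c(w)\pm b_j$ for neighbors $w$.

In a rigid coloring, each color equals $\sum_{j=1}^r z_jb_j$ with integers satisfying $\sum|z_j|\le n$. Assign each edge to a piece containing its distance. Welfare is determined by the number of edges and the sum of their distances in each piece. Hence it takes at most $\big((m+1)(4nm+1)^r\big)^r$ values on rigid colorings, and it increases in every round. ∎

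Cyclic payoff has $r\le3$, so this answers the question from [8]. A direct argument gives a better bound.

**2 Proposition.** *For cyclic payoff and $k=2h+1$, a stable coloring can be found with $O(m^2)$ improvement steps and at most $m$ restarts.*

*Proof.* Given a cut with $C$ edges, color its sides $0$ and $h$. The welfare is $(k-1)C$. Perform $\lfloor m/2\rfloor+1$ improvement steps, stopping if the coloring becomes stable. If it does not, we have a coloring $c$ with $W(c)>kC$.

Each of the $k$ cyclic arcs of $h$ consecutive colors defines a cut. An edge of cyclic distance $d$ lies in exactly $2d$ of these cuts, so their average size is $W(c)/k>C$. As the arc rotates, the cut changes at most $2n$ times, so the largest one is easy to find. We restart from it. ∎

## 4 Small Fractions

In Sections 4 to 7, up to Theorem 11, let $f$ be non-negative, concave, eventually rational, and not eventually affine.

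A non-negative concave function on $\mathbb N_0$ is non-decreasing. Since $f$ is not eventually constant, $f'(d)>0$ for all $d$. Subtracting a constant, we assume $f(0)=0$.

As $f$ grows at most linearly, $P/Q$ is an affine function plus a non-zero rational function of order $O(1/x)$. Hence $Q$ is not constant, $\kappa(d)=O(d^{-3})$, and $\kappa(d)>0$ for large $d$. Fix an integer $x_0\ge1$ that exceeds twice the modulus of every complex root of $Q$, such that $f(d)=P(d)/Q(d)$ and $\kappa(d)>0$ for all $d\ge x_0$.

The *height* of a reduced fraction $a/b$ is $\max\{|a|,|b|\}$. A signed sum of $O(1)$ values $f(x)$ with $x\le k$ has height $k^{O(1)}$. If it is non-zero, its absolute value is therefore at least $k^{-O(1)}$.

**3 Lemma.** *Let $g_0,\dots,g_t$ be non-zero rationals of height at most $H$. Let $p_1,\dots,p_t$ be distinct primes such that $p_i$ divides the denominator of $g_i$ but not that of $g_0$. For $w\in\mathbb Q$ we can compute in polynomial time integers $a_0\in\mathbb Z$ and $a_1,\dots,a_t\ge0$, of absolute value polynomial in $H,t,|w|$, with*
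$$\Big|\sum_{i=0}^t a_ig_i-w\Big|\le H2^{-t}.$$

*Proof.* Write $g_i/g_0=u_i/(p_iv_i)$ in lowest terms with $v_i>0$. Put $\Pi:=p_1\cdots p_t$ and let $z$ be an integer nearest to $w\Pi/g_0$. Choose $0\le e_i<p_i$ with $e_iu_i\Pi/p_i\equiv z\pmod{p_i}$. Then
$$a_0:=\frac z\Pi-\sum_{i=1}^t\frac{e_iu_i}{p_i}$$
is an integer, and $|a_0|\le|w|H+1+tH^2$. With $a_i:=e_iv_i\le H^2$ we get $\sum a_ig_i=g_0z/\Pi$. This is within $|g_0|/\Pi$ of $w$. ∎

The prime ideal theorem [12] implies that a fixed non-constant integer polynomial has a root modulo $\Omega(t/\log t)$ of the primes up to $t$. This supplies the primes we need.

**4 Lemma.** *Let $K$ be sufficiently large, $x_0\le x\le K$, and $4K\le M\le K^2$. Then there are at least $\sqrt K$ odd primes $p\le K$, each with an integer $y\in[x_0,K]$, such that $p$ divides the denominator of $f(M-y)$ but none of the denominators of*
$$f(x),\quad f(M),\quad f(M-x),\quad f(M-2x),\quad f(M-x-y),\quad f(M-2y).$$

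*Proof.* By the choice of $x_0$, the polynomial $Q(Y)$ has no common complex root with any of $P(Y)$, $Q(Y-x)$, and $Q(2Y-M)$. Multiply the three resultants by $2\,Q(x)Q(M)Q(M-x)Q(M-2x)$. The product is a non-zero integer of absolute value $K^{O(1)}$, so it has $O(\log K)$ prime divisors.

There remain $\Omega(K/\log K)$ other primes $p\le K/2$ modulo which $Q$ has a root. For each, choose $y\in(K/2,K]$ with $p\mid Q(M-y)$. Since $p$ divides none of the resultants, it divides none of $P(M-y)$, $Q(M-y-x)$, and $Q(M-2y)$. ∎

The pairs $(p,y)$ can be found by enumeration.

## 5 Prescribing Colors

A *field* is a function $h(z)=\sum_{y\in[k]}a_yf(|z-y|)$ with multiplicities $a_y\in\mathbb N_0$. It is the payoff received from $a_y$ immobile neighbors of each color $y$. A *game with fields* consists of a graph, an even number $k>2x_0$, and for each player a field that is added to her payoff. Both $k$ and the multiplicities are written in unary.

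The next proof uses the classical discrepancy bound for Hadamard matrices (see [3]).

**5 Proposition.** *Games with fields reduce faithfully to $\mathrm{Stable}(f)$, with $k$ at most the number of vertices.*

*Proof.* Let $S$ bound the number of players and all multiplicities. Put $\delta:=f'(k)$ and $\rho:=\lfloor f(k)/\delta\rfloor+1$. If some neighbors together favor one color over another by at least $\rho d\delta$, where $d\ge1$, then $d$ further neighbors cannot offset this.

For each $y\in[k]$ we choose polynomially bounded integers $\alpha_y,\beta_y\ge0$ such that
$$\psi(z):=\alpha_yf(z)+\beta_yf(k-1-z)$$
is larger at $y$ than at every other color, by more than $Sf(k)$. For $y=0$ take $\alpha_y=0$, and for $y=k-1$ take $\beta_y=0$. Otherwise take
$$\alpha_y:\beta_y=\big(f(k-y)-f(k-2-y)\big):\big(f(y+1)-f(y-1)\big).$$
Then $\psi(y)-\psi(y\pm1)=\big(\alpha_y\kappa(y)+\beta_y\kappa(k-1-y)\big)/2>0$. Since $\psi$ is concave, scaling by a polynomial factor gives the required margin. Let $s$ be the maximum of $kS$ and all $\alpha_y,\beta_y$.

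*Construction.* A *block* consists of a copy of the given graph, sets $W_y$ of size $S$ for $y\in[k]$, and sets $V_1,V_2,V_3$ of sizes $2\rho s$, $\rho s$, $s$. We add these edges:

- $V_2$ is completely joined to $V_1$ and to $V_3$.
- Each vertex of $W_y$ is joined to $\alpha_y$ vertices of $V_2$ and $\beta_y$ vertices of $V_3$.
- Each player of the copy is joined to as many vertices of $W_y$ as her field prescribes.

Take further vertices $Z=\mathbb F_2^r$, with $r$ minimal such that $|Z|\ge4\rho^4s^2$. For every non-empty set $Z'=\{z:\langle z,\xi\rangle=e\}$ with $\xi\in\mathbb F_2^r$ and $e\in\mathbb F_2$, create a block and join its $V_1$ completely to $Z'$. Finally attach to each $z\in Z$ a number of leaves equal to $\rho$ times its present degree. The graph is simple and has polynomial size.

*Stable colorings.* Since $k$ is even, every color has a unique farthest end of the spectrum. All leaves of $z$ take the end farthest from $z$, and this forces $z$ to the other end. So $Z$ uses only the colors $0$ and $k-1$.

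Let $\chi(z)=1$ for color $0$, and $\chi(z)=-1$ otherwise. Parseval's identity gives
$$\sum_\xi\Big(\sum_z\chi(z)(-1)^{\langle z,\xi\rangle}\Big)^2=|Z|^2.$$
Hence some $Z'$ has $|\sum_{z\in Z'}\chi(z)|\ge\sqrt{|Z|}/2\ge\rho^2s$. After reflecting the spectrum if necessary, color $0$ has the majority in $Z'$. Consider the block of $Z'$.

For a vertex of $V_1$ and a color $t<k/2$, the neighbors in $Z'$ favor $k-1-t$ over $t$ by at least $\rho^2s\delta$. So all colors in $V_1$ are at least $k/2$. Each such color is strictly farther from $0$ than from any other color. Therefore $V_2$ has color $0$. Then $V_3$ has color $k-1$, and $W_y$ has color $y$. The copy in this block is thus stable in the game with fields.

*Improvement sequences.* Give $Z$ and every $V_2$ color $0$. Give the leaves and every $V_1$ and $V_3$ color $k-1$, and every $W_y$ color $y$. By the same estimates none of these vertices ever moves. Start all copies in the given state. Each copy then plays the game with fields. ∎

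Next we shape a field so that it has two high peaks. The positive vector $\pi$ below is an equilibrium measure. For related positivity results on convex kernels, see [2].

**6 Lemma.** *Let $K$ be sufficiently large and $k=6K$. Let $q,q'\le K$ be colors with $|q-q'|\ge x_0$, and let $\gamma\in\mathbb Q$ and $D\in\mathbb N$. We can compute a field $h$, with multiplicities polynomial in $k,D,|\gamma|$, such that*
$$|h(q')-h(q)-\gamma|\le k^{O(1)}2^{-\sqrt K}$$
*and $h(z)\le\min\{h(q),h(q')\}-D$ for all $z\ne q,q'$. The time is polynomial in $k$ and the encoding lengths of $D$ and $\gamma$.*

*Proof.* We first approximate an arbitrary $\tau\in\mathbb Z^{[k]}$ up to an additive constant. Let $F_{zy}:=f(|z-y|)$. Define $L$ by $(Lu)(z):=\sum_{z'}(u(z')-u(z))$, where $z'$ runs over the colors with $|z'-z|=1$. The kernel of $L$ consists of the constant vectors, and the columns of $LF$ sum to zero.

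The diagonal entries of $LF$ are at most $2f(1)$. For $z\ne y$, its $(z,y)$ entry is $-f'(|z-y|)$ if $z\in\{0,k-1\}$, and $-\kappa(|z-y|)$ otherwise. Thus
$$S:=I-\frac{LF}{3f(1)}$$
is non-negative with column sums $1$. Its rows $0$ and $k-1$ are positive, and so are its entries with $|z-y|\ge x_0$. Its smallest positive entry $\theta$ is at least $k^{-O(1)}$.

Let $\pi=S\pi$ be a stationary distribution. Then $\pi(0),\pi(k-1)\ge\theta$. Every color is at distance at least $x_0$ from one of the ends, so $\pi(z)\ge\theta^2$ for all $z$.

Subtracting $\theta$ from every entry of row $0$ shows that $\|Su\|_1\le(1-\theta)\|u\|_1$ whenever $u$ has sum zero. Hence
$$b:=\frac1{3f(1)}\sum_{j\ge0}S^jL\tau$$
is the unique solution of $LFb=L\tau$ with sum zero, and $\|b\|_1\le k^{O(1)}\|\tau\|_1$. Both $b$ and $\pi$ can be computed by Gaussian elimination.

The vector $a:=b+\theta^{-2}\|b\|_1\pi$ is non-negative, and $Fa-\tau$ is constant. Rounding $a$ down gives a field $h_1$ with $0\le Fa-h_1\le kf(k)$.

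Now let $\tau$ equal $B$ at $q$ and $q'$, and $0$ elsewhere. Then $|h_1(q')-h_1(q)|\le kf(k)$, whatever $B$ is. By symmetry assume $q'=q+x$ with $x>0$, and put $M:=4K$.

An extra neighbor of color $q$ or $q'$ changes $h(q')-h(q)$ by $f(x)$ or $-f(x)$, respectively. One of color $q+M-y$ changes it by $f(M-x-y)-f(M-y)$. By Lemmas 3 and 4, with $g_0=f(x)$, we reach the required precision with at most $t$ extra neighbors. Here $t$ is polynomial in $k$ and $|\gamma|$ and independent of $B$. It remains to choose $B:=\lceil D+(k+t)f(k)\rceil$. ∎

A *binary game* is played on a simple graph. Player $i$ has a state $\sigma_i\in\{0,1\}$, a rational bias $b_i$, and two colors $q_i^0,q_i^1$ at distance at least $x_0$. The colors and a bound on the $|b_i|$ are given in unary. Define
$$J_{ij}:=f(|q_i^1-q_j^1|)-f(|q_i^0-q_j^1|)-f(|q_i^1-q_j^0|)+f(|q_i^0-q_j^0|),$$
$$G_i(\sigma):=b_i+\sum_{j\in N(i)}J_{ij}\sigma_j .$$
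Player $i$ *prefers* state $1$ if $G_i\ge0$, and state $0$ otherwise. An improvement step is a switch to the preferred state. No player is ever indifferent. So players with the same colors, bias, and neighborhood agree in every stable state.

**7 Proposition.** *Binary games reduce faithfully to games with fields.*

*Proof.* Let $\Lambda$ be a common denominator of all $b_i$ and $J_{ij}$. Choose a polynomially bounded $K$ that exceeds all colors and makes the error in Lemma 6 smaller than $1/(2\Lambda)$. Give player $i$ the field from that lemma, with $(q,q')=(q_i^0,q_i^1)$, with $D>\deg(i)f(k)$, and with
$$\gamma:=b_i+\frac1{2\Lambda}-\sum_{j\in N(i)}\big(f(|q_i^1-q_j^0|)-f(|q_i^0-q_j^0|)\big).$$
Her two colors are always strictly better than all others.

Suppose every player $j$ uses $q_j^{\sigma_j}$. Then the advantage of $q_i^1$ over $q_i^0$ lies strictly between $G_i(\sigma)$ and $G_i(\sigma)+1/\Lambda$. It is positive if $G_i\ge0$ and negative otherwise. So stable states and improvement steps correspond exactly. ∎

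## 6 Bipartite Threshold Games

A *bipartite threshold game* has bits $\sigma_u$ for $u\in U_1\,\dot\cup\,U_2$ and integer functions
$$g_u(\sigma)=b_u+\sum_vw_{uv}\sigma_v$$
that never vanish. Here $v$ ranges over the side opposite to $u$, and $w_{uv}=w_{vu}$. Bit $u$ prefers $1$ if $g_u>0$, and $0$ otherwise.

**8 Proposition.** *Local Max-Cut reduces faithfully to bipartite threshold games.*

*Proof.* Let the vertices be $1,\dots,n$, with weights $w_{uv}\ge0$, and let $H:=100(n^2+\sum_{u,v} w_{uv})$. Give each vertex $u$ four bits $\sigma_{u1},\dots,\sigma_{u4}$, and write $s_{ui}:=2\sigma_{ui}-1$. Consider
$$\begin{aligned}
\Phi:={}&H^4\sum_u\sigma_{u3}(1-\sigma_{u2})+H^3\sum_u\big(\sigma_{u2}(1-\sigma_{u1})+\sigma_{u4}(1-\sigma_{u3})\big)\\
&+H^2\sum_{u<v}(\sigma_{u1}-\sigma_{u3})(\sigma_{v2}-\sigma_{v4})\\
&+\sum_{u\ne v}w_{uv}\big(Hs_{u2}s_{v3}+s_{u1}s_{v2}+s_{u4}s_{v3}\big)+\sum_u(\sigma_{u1}+\sigma_{u2}-\sigma_{u3}-\sigma_{u4}),
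\end{aligned}$$
where $\sum_{u\neq v}$ runs over ordered pairs. Every product joins an odd and an even index, and every flip changes $\Phi$ by an odd integer. So decreasing $\Phi$ by single flips is a bipartite threshold game. A change in the coefficient of one power of $H$ outweighs all changes in the lower ones.

Vertex $u$ is in *position* $0,1,2,3,4$ if its bits are $0000$, $1000$, $1100$, $1110$, $1111$, respectively. A state is *admissible* if every vertex has a position, and there are no $u<v$ with $u$ in position $1$ or $2$ and $v$ in position $2$ or $3$. Admissible states have smaller $\Phi$ than all other states.

Every local minimum is admissible. Indeed, a non-zero $H^4$-term is removed by flipping bit 3. A non-zero $H^3$-term is removed by flipping bit 1 or bit 4. For a forbidden pair $u<v$, we move $u$ from position $1$ to $0$, or from $2$ to $3$, which creates no new forbidden pair.

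In an admissible state at most one vertex is in position $2$. Let $s_v:=-1$ in positions $0,1$ and $s_v:=1$ in positions $3,4$, and put $\psi_u:=\sum_vw_{uv}s_v$. Between admissible states, a move of $u$ from position $j-1$ to $j$ changes $\Phi$ by an amount $d_j$. If no other vertex is in position $2$, then
$$d_1=2\psi_u+1,\qquad d_2=2H\psi_u+2\sum_vw_{uv}s_{v1}+1,$$
$$d_4=2\psi_u-1,\qquad d_3=2H\psi_u+2\sum_vw_{uv}s_{v4}-1.$$
Since $s_{v1}\ge s_v\ge s_{v4}$, we have $d_2<0$ if and only if $\psi_u<0$. Likewise $d_3>0$ if and only if $\psi_u>0$.

Consider a local minimum. A vertex in position $2$ would need both $d_2<0$ and $d_3>0$, so there is none. Every vertex in position $1$ has $\psi_u<0$, and the smallest of them could profitably advance to position $2$. So there is none in position $1$. Position $3$ is excluded in the same way, using the largest vertex. The values $d_1$ and $d_4$ now show that $s_u\psi_u\le0$ for all $u$. Thus $s$ is a locally maximal cut.

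For improvement sequences, encode the initial cut by positions $0$ and $4$. All subsequent states are admissible. Let a vertex in position $2$ keep its previous side. A vertex enters position $2$ only if changing sides improves the cut, and no other vertex changes sides until it leaves. So every change of sides is an improvement step of Local Max-Cut. ∎

## 7 The Register Technique

We now simulate a bipartite threshold game by a binary game. Let $\nu$ be sufficiently large and polynomial in the encoding length, such that there are at most $\nu$ bits and $|b_u|+\sum_v|w_{uv}|\le2^\nu$ for all $u$. After multiplying all coefficients by $2^{-2\nu}$,
$$2^{-2\nu}\le|g_u(\sigma)|\le2^{-\nu}\quad\text{for all }u,\sigma. \tag{1}$$

Put $K:=\nu^3$ and $M:=\nu^4$. Each player $i$ has a side, an integer *type* $x_i\in[x_0,K]$, and a *sign* $o_i=\pm1$. With sign $+$, her colors $(q_i^0,q_i^1)$ are $(0,x_i)$ on side 1 and $(M,M-x_i)$ on side 2. With sign $-$, the two colors are exchanged.

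Write $a:=f(1)$. For players on the same side with opposite signs,
$$J_{ij}=f(x_i)+f(x_j)-f(|x_i-x_j|)\in[a,\,2f(K)].$$
For players on opposite sides, $J_{ij}=-o_io_jX(x_i,x_j)$, where
$$X(x,y):=f(M-x)+f(M-y)-f(M)-f(M-x-y)=\sum_{s=1}^x\sum_{t=1}^y\kappa(M+1-s-t).$$
This is positive and of order $O(K^2/M^3)=O(\nu^{-6})$. So there is $\eta\ge\nu^{-O(1)}$ such that for all types
$$2^{1-\nu}<\eta\le X(x,y)\le\frac a{4\nu}. \tag{2}$$

Let $R$ be an integer parameter. **Until the end of Proposition 10, $O(\cdot)$ hides factors that are polynomial in $\nu$ and independent of $R$.** We choose $R$ as a sufficiently large polynomial in $\nu$.

Each bit $u$ is replaced by a *register* of players on the side of $u$. It has four layers, in this order:

| Layer | Sign | Players |
|---|---|---|
| $A_u$ | $+$ | $R^3$ players of type $K$ |
| $L_u^-$ | $-$ | for each type, a *main* and a *spare* group of $R^2$ players each |
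| $L_u^+$ | $+$ | for each type, a *main* and a *spare* group of $R^2$ players each |
| $B_u$ | $-$ | $R^3$ players of type $K$, in $R$ groups of $R^2$ |

The players in $A_u\cup B_u$ are the *guards*, and the others are *inner* players. Consecutive layers are completely joined, and so are $A_u$ and $B_u$. There are no other edges within a side.

The *weight* of a player $i$ towards an opposite register is the sum of $J_{ij}$ over her neighbors $j$ in that register. The next lemma gives every single player the weights of the bit she belongs to.

**9 Lemma.** *For $u\in U_1$ and $v\in U_2$, we can construct in polynomial time a simple bipartite graph between the two registers in which every player has weight within $2^{-4\nu}$ of $w_{uv}$. Its edges are of two kinds.*

- *Dense edges join all guards of each register to all guards of the other, and to a common set of $O(1)$ inner players of the other.*
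- *Sparse edges form a graph of maximum degree $O(R)$. None of them meets $A_u\cup A_v$ or joins two guards.*

*Proof.* For a type $x$, consider the pairs $(p,y)$ from Lemma 4. The prime $p$ divides the denominators of $X(x,y)$ and $2X(y,y)$, but not that of $X(x,x)$.

Join all guards of $u$ to all guards of $v$. A complete join to the guards of a register contributes weight $0$, since $A$ and $B$ have equal size and type and opposite signs.

By Lemma 3 there are integers $e_y$ with $\sum|e_y|=O(1)$ such that $\sum e_yX(K,y)$ differs from $w_{uv}$ by at most $\nu^{O(1)}2^{-\nu^{3/2}}\le2^{-4\nu}$. In each of the two registers select $|e_y|$ spare players of type $y$, of sign $-$ if $e_y>0$ and of sign $+$ otherwise. Join them to all guards of the other register. Now $A_u$ and $A_v$ have the required weight, $B_u$ and $B_v$ have its negative, and all inner players have weight $0$.

We correct the groups one at a time, treating the two registers alike. A *link* of groups $\alpha,\beta$ consists of two perfect matchings: one between $\alpha$ in $u$ and $\beta$ in $v$, and one between $\beta$ in $u$ and $\alpha$ in $v$. It adds $-o_\alpha o_\beta X(x_\alpha,x_\beta)$ to the weights in $\alpha$ and to the weights in $\beta$. If $\alpha=\beta$, this amount is added twice.

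Let $\beta$ and $\bar\beta$ be the two main groups of type $y$. A link of $\beta$ with itself adds $-2X(y,y)$ to $\beta$. Two links of $\beta$ with $\bar\beta$, together with one link of $\bar\beta$ with itself, add $+2X(y,y)$ to $\beta$. Neither operation changes any other weight.

Now let $\alpha$ be any group, of type $x$. Let $\lambda(x,y)$ be the least positive rational that is an integer multiple of both $X(x,y)$ and $2X(y,y)$. Using $\lambda(x,y)/X(x,y)$ links to a main group $\beta$ of type $y$ and suitable sign, we add $\pm\lambda(x,y)$ to $\alpha$ and to $\beta$. We cancel the second addition as in the previous paragraph. So $O(1)$ links add $\pm\lambda(x,y)$ to $\alpha$ alone.

For each pair $(p,y)$, the prime $p$ divides the denominator of $\lambda(x,y)$ but not that of $\lambda(x,x)=2X(x,x)$. By Lemma 3, $O(1)$ links bring $\alpha$ to the required weight.

There are $O(R)$ groups, hence $O(R)$ links. Between any two groups $R^2$ disjoint perfect matchings are available. Every link involves a main group and no dense edge does, so no edge is used twice. ∎

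**10 Proposition.** *Bipartite threshold games reduce faithfully to binary games.*

*Proof.* Apply Lemma 9 to all pairs $u\in U_1$, $v\in U_2$. For a player $i$ in register $u$, let $N^<(i)$ and $N^>(i)$ be her neighbors in earlier and in later layers of that register. Give her the bias $b_u-\sum_{j\in N^<(i)}J_{ij}$. Then $G_i=I_i+\Gamma_i$, where
$$I_i:=\sum_{j\in N^>(i)}J_{ij}\sigma_j-\sum_{j\in N^<(i)}J_{ij}(1-\sigma_j),\qquad \Gamma_i:=b_u+\sum_{\substack{j\in N(i)\\ \text{opposite side}}}J_{ij}\sigma_j.$$

Call a register *uniform* if all its players agree. Let $T_v$ be the number of ones in $A_v$ minus the number of ones in $B_v$. By Lemma 9,
$$\Gamma_i=-o_iX(x_i,K)\sum_{v\in V(i)}T_v+O(R), \tag{3}$$
where $V(i)$ is the set of opposite registers to whose guards $i$ is densely joined. By (2), the first term has absolute value at most $aR^3/4$. Lemma 9, (1), and (2) give two sharper statements.

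- **(a)** For a guard, $V(i)$ is the entire opposite side. If the inner players agree within each opposite register, then her remainder term in (3) has absolute value less than $\eta$.
- **(b)** If all opposite registers are uniform, then $\Gamma_i$ has the sign of $g_u$, evaluated at their values, and $|\Gamma_i|<a$.

Indeed, in both cases the quantity in question is within $\nu2^{-4\nu}$ of a value of $g_u$.

Consider a stable state. The players of $A_u$ have the same colors, bias, and neighbors, so they agree.

*Step 1: if $A_u$ is $0$, then the whole register is $0$.* For $i\in L_u^-\cup B_u$ we have $I_i\le-aR^3+O(R^2)$. By (3), $G_i<0$, so these players are $0$. This holds in every register, and consequently $T_v\ge0$ for all $v$. For $i\in L_u^+$ we now have $I_i\le-aR^2$ and $\Gamma_i\le O(R)$. So these players are $0$ as well.

*Step 2: if $A_u$ is $1$ and $T_u\le R^3/2$, then all inner players of $u$ are $1$.* For $i\in L_u^+$ we have $I_i\ge aR^3/2-O(R^2)$, so $G_i>0$ by (3). For $i\in L_u^-$ it follows that $I_i\ge aR^2$, while $\Gamma_i\ge-O(R)$.

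In particular, every register with $T_u=0$ is uniform.

*Step 3: on one of the sides, all registers have $T=0$.* Suppose not. Let $v$ maximize $T_v$ over all registers, and let $u$ be opposite to $v$ with $T_u>0$. Then $A_u$ is $1$, and some $i\in B_u$ is $0$.

If $T_v>R^3/2$, then $G_i\ge\eta R^3/2-O(R^2)>0$. Otherwise, Steps 1 and 2 show that the inner players agree in every register and are $1$ in $u$. Then $I_i=0$, and (a) gives $\Gamma_i>\eta T_v-\eta\ge0$. In both cases $i$ prefers $1$, a contradiction.

*Step 4: the registers encode a stable state.* By Step 3 one side is uniform. Let $u$ be on the other side, so that (b) applies. If $g_u>0$ and register $u$ contains a zero, take a zero in the earliest possible layer. This player has $I_i\ge0$ and prefers $1$, a contradiction. If $g_u<0$, a one in the latest possible layer gives a contradiction in the same way.

So $u$ is uniform and has its preferred value. Now both sides are uniform, and the same argument applies to the first side.

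*Improvement sequences.* Start with uniform registers that encode the given state. Call a register *ordered* if no one lies in a later layer than a zero. We claim that all registers remain ordered, and that at any time the non-uniform ones lie on a single side.

First let $i$ be a player whose opposite side is uniform. A switch of $i$ that would destroy the order is opposed by a term $I_i$ of absolute value at least $a$. By (b), it is not an improvement step. For every other switch $I_i=0$, so it can only go towards the preferred value of $u$.

Now suppose that the side opposite to $i$ contains a non-uniform register. Then the register of $i$ is uniform. An ordered register has $T\ge0$. It has $T\ge1$ if it is not uniform, and $T=R^3$ if its inner players disagree.

By (3) and (a), $\Gamma_i$ therefore has sign $-o_i$ whenever $i$ is a guard. This keeps $A$ in place in an all-zero register, and $B$ in an all-one register. In an all-one register, the players of $A$ have $I_i\ge aR^3$ and stay as well. The remaining players stay by the estimates of Steps 1 and 2. The claim follows.

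Let the value of a register be its most recent uniform state. A value changes only while the opposite side is uniform, and only to the preferred value. So the changes of values form an improvement sequence of the threshold game. By Step 4, it ends in a stable state if the given sequence does. ∎

**11 Theorem.** *Let $f:\mathbb N_0\to\mathbb Q_{\ge0}$ be concave and eventually rational.*

1. *If $f$ is eventually affine, then $\mathrm{Stable}(f)$ can be solved in polynomial time.*
2. *Otherwise $\mathrm{Stable}(f)$ is PLS-complete, even when restricted to $k\le n$. Moreover, there are infinitely many instances with $k\le n$ that have a coloring from which every stable coloring is $2^{n^{\Omega(1)}}$ improvement steps away.*

*Proof.* In the first case $f$ has a bounded number of linear pieces, and Theorem 1 applies. All numbers involved have $O(\log(nk))$ bits.

In the second case, Propositions 8, 10, 7, and 5 compose to a faithful reduction from Local Max-Cut. Both lower bounds follow from [13].

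It remains to show membership in PLS. The colors of her neighbors cut the spectrum into intervals on which a player's payoff is concave. So a best response can be found by binary search. Two different welfare values differ by at least $k^{-O(m)}$. Scaling and rounding the welfare thus gives an integer potential of polynomial length. ∎

## 8 Wide Spectra

In this section $f:\mathbb N_0\to\mathbb R_{\ge0}$ is any concave function such that, for some $\beta>0$,
$$f'(d)=\Theta(d^{-\beta})\quad\text{and}\quad\kappa(d)=O(d^{-\beta-1}). \tag{4}$$
Examples are $x^\alpha$ with $0<\alpha<1$, $\log(1+x)$, and every bounded function from the hard case of Theorem 11. Put $D:=\Delta+1$ and $U:=k^{1-\beta}$.

We will show that a player who jumps over a neighbor creates a large gain for that neighbor, however small her own gain is. First we need that neighbors keep apart.

**12 Lemma.** *There is a constant $s_0$ such that the following holds for $k\ge D^{s_0}$. If a player cannot gain more than $UD^{-s_0}$, then all her neighbors are at color distance greater than $\rho:=kD^{-s_0}$ from her.*

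*Proof.* Let $d_1,d_2,\dots$ be the distances to her neighbors.

*Case $\beta>1$.* Here $f$ is bounded, and the deficit $\sup f-f(d)$ is $\Theta((1+d)^{1-\beta})$. Some color is at distance at least $k/(4D)$ from all neighbors, and it has total deficit $O(D^\beta U)$. So her present total deficit is $O(D^\beta U)$ as well. This gives $1+d_i=\Omega(kD^{-\beta/(\beta-1)})$ for all $i$, which suffices for large $s_0$.

*Case $\beta\le1$.* Suppose that some $d_i\le r_0:=\lceil\rho\rceil$. For integers $r$ with $r_0\le r\le k/8$ define
$$C(r):=|\{i:d_i\le r\}|,\qquad S(r):=\sum_{d_i>r}(r/d_i)^\beta,\qquad H(r):=C(r)+S(r).$$
Let the player move towards the farther end of the spectrum by a uniformly random amount in $\{3r,\dots,4r-1\}$.

- A neighbor with $d_i\le r$ yields a gain of at least $f(2r)-f(r)=\Omega(r^{1-\beta})$.
- A neighbor with $d_i>8r$ causes a loss of $O(rd_i^{-\beta})$.
- For any other neighbor, the new distance is below $j$ with probability at most $2j/r$. The expected loss is at most $\sum_{j\le8r}f'(j)\,2j/r=O(r^{1-\beta})$.

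So the expected gain is at least $r^{1-\beta}(c_1C(r)-c_2S(r))$ for constants $c_1,c_2>0$. By assumption it is at most $UD^{-s_0}\le2^{-s_0\beta}r^{1-\beta}$. Since $C(r)\ge1$, for large $s_0$ we obtain $S(r)\ge c_1C(r)/(2c_2)$, and hence $S(r)=\Omega(H(r))$.

For $2r\le k/8$ this gives
$$H(2r)-H(r)\ge(1-2^{-\beta})S(2r)\ge c_3H(r),$$
with $c_3>0$ independent of $s_0$. But $H(r_0)\ge1$, we always have $H\le\Delta$, and $k/r_0\ge D^{s_0}/2$. For large $s_0$ this is a contradiction. ∎

The *convex cost tension problem* asks for integers $c(v)\in[k]$ on the vertices of a digraph that minimize a sum of convex functions of the differences along the arcs. Each difference may be restricted to an interval. It can be solved with a number of function evaluations, arithmetic operations, and comparisons that is polynomial in $n$ and $\log k$. It can be solved in polynomial time if the function values are rationals computable in polynomial time [1, 9].

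**13 Theorem.** *Let $f$ be concave and satisfy (4). There is a constant $s$ such that for $k\ge(\Delta+1)^s$, a stable coloring can be found with polynomially many (in $n$ and $\log k$) evaluations of $f$, arithmetic operations, and comparisons. If $f$ is also eventually rational, the algorithm runs in polynomial time.*

*Proof.* Let $s$ be sufficiently large compared with $s_0$, and put $\varepsilon:=UD^{-2s}$. Start with a proper coloring that uses at most $D$ colors, spaced at least $k/(2D)$ apart. By (4), its welfare is within $O(mD^\beta U)$ of the optimum. Repeat the following round.

1. Orient each edge from the lower to the higher color, breaking ties arbitrarily. Maximize welfare subject to $c(u)\le c(v)$ for all arcs $(u,v)$. Since $f$ is concave, this is a convex cost tension problem.
2. Stop if the coloring is stable.
3. Twice in succession, perform an improvement step of maximum gain, if there is one.

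We claim that one of the two steps in item 3 gains more than $\varepsilon$. Then there are $O(mD^{\beta+2s})$ rounds, which proves the theorem.

Let $c$ be the coloring after item 1, and let the first step move $v$ to color $x$. Suppose that it gains at most $\varepsilon$. Then nobody can gain more than $\varepsilon$ in $c$, and by Lemma 12 all adjacent colors in $c$ are more than $\rho$ apart. After the step $v$ plays a best response, so $x$ is also more than $\rho$ away from her neighbors.

The step raises welfare, so it violates the orientation. Hence $v$ passes over the color $y$ of some neighbor $w$. By symmetry assume
$$c(v)+\rho<y<x-\rho.$$

Put $t:=\lceil kD^{-s}\rceil\le\rho/2$. Let $\phi$ be the payoff of $w$ in $c$, as a function of her own color. By (4),
$$\phi(y-t)+\phi(y+t)-2\phi(y)\ge-O(Dt^2\rho^{-\beta-1}).$$
Since $\phi(y+t)\le\phi(y)+\varepsilon$, it follows that
$$\phi(y-t)-\phi(y)\ge-\varepsilon-O(Dt^2\rho^{-\beta-1}).$$

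In $c$, the edge $\{v,w\}$ contributes a negative amount to this difference. After the move of $v$, it contributes at least $tf'(k)=\Omega(UD^{-s})$. So by changing to $y-t$, player $w$ can now gain at least
$$\Omega(UD^{-s})-O\big(UD^{1+s_0(\beta+1)-2s}\big)-\varepsilon.$$
For large $s$ this exceeds $\varepsilon$. ∎
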